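# Short proofs for density estimation in stationary spatial-temporal models

Claude

*Autonomous unpublished manuscript*

**Abstract** Forzani, Fraiman and Llop (2013) studied a nearest neighbor estimator of the marginal density of a random field observed at $T$ dependent times. We give short elementary proofs of their two theorems for stationary fields, correcting the statements where necessary. For a positive Lipschitz density and geometric weak dependence, we obtain complete convergence at rate $v_T$ whenever $v_Tk_T/T\to0$ and $k_T/v_T^2$ grows at least like a power of $T$, where $k_T$ is the smoothing parameter. This contains their weakly dependent case; their wider claim for the mixing case is false. We also prove asymptotic normality at rate $\sqrt T$, with a corrected variance. Here the smoothness, bandwidth, mixing and covariance hypotheses are those used in the original proof, since the printed ones are inconsistent. No exponential inequality or limit theorem for dependent variables is invoked.

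**Keywords** Spatio-temporal data · Nearest neighbor estimator · Local times · Strong mixing

**Mathematics Subject Classification** 62G07 · 60F05 · 60J55

## 1 Introduction

When the data are curves or surfaces, a marginal density can often be estimated at the parametric rate. Castellana and Leadbetter (1986) showed this for kernel estimators and continuous time processes. Labrador (2008) introduced a nearest neighbor estimator based on occupation times, and Llop et al. (2011) adapted it to independent samples of curves. Forzani et al. (2013), hereafter FFL, considered dependent copies $\mathcal X_1,\dots,\mathcal X_T$ of a field

$$\mathcal X(\mathbf s)=\mu(\mathbf s)+e(\mathbf s),\qquad \mathbf s\in\mathbf S\subset\mathbb R^d .$$

For constant $\mu$ they state rates of complete convergence (their Theorem 1) and asymptotic normality at rate $\sqrt T$ (their Theorem 2).

The proofs in FFL are the only ones we know. They rest on the exponential inequalities of Doukhan and Neumann (2007) and Doukhan et al. (1984), on the central limit theorem of Robinson (1983), and on a combinatorial lemma about products of occupation times. We replace all of these by two observations.

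- *For the rates, one site suffices.* Minkowski's inequality takes the spatial integral outside the norm. At a single site, the number of visits to an interval along a sparse progression of times has essentially binomial moments.
- *For normality, occupation times are nonnegative.* Nonnegative mixing sums can have only a little negative dependence, so their covariance controls how far their characteristic functions are from factorizing. Repeated halving of the sample then gives the Gaussian limit.

Theorem 1 below contains Theorem 1(a) of FFL and, under the same assumptions on the fields, extends its rates $T^\gamma$ from $\gamma<1/4$ to $\gamma<1/3$. Their Theorem 1(b) cannot be proved as stated: we give a counterexample with independent fields, and Theorem 1 serves as its replacement. Theorem 2 below is their Theorem 2, with the corrections explained in Remarks 1 and 3. We do not revisit their extension to nonconstant $\mu$.

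Several ingredients are borrowed. The comparison of nearest neighbor and kernel estimators goes back to Moore and Yackel (1977). It is the starting point of FFL, and of Gao et al. (2026) for neighbor radii of mixing vectors. Splitting a sum into progressions appears in Hoeffding (1963), and approximate factorization of mixed moments in Doukhan and Louhichi (1999) and Fleermann and Kirsch (2022). Bounding characteristic functions through Hoeffding's covariance identity (see Lehmann 1966) is the method of Newman (1980, 1984) for positively dependent variables. Halving a sum after deleting a short gap is familiar from Ibragimov (1975). We have not seen these last two devices combined for nonnegative mixing variables, as they are in Lemma 3.

Section 2 recalls the dependence conditions and Sect. 3 states the theorems. Section 4 gives the examples that justify the corrections, and Sect. 5 concludes. Three lemmas are stated in Appendix A, applied in Appendix B and proved in Appendix C.

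## 2 Dependence notions

For a sequence of random elements, let $\mathcal M_a^b$ be the $\sigma$-field generated by the terms with indices in $[a,b]$. Put $\Delta(A,B)=|P(A\cap B)-P(A)P(B)|$, and let $\alpha(q)$ be a sequence decreasing to zero.

**Definition 1** (Rosenblatt 1956) The sequence is *$\alpha$-mixing* if $\Delta(A,B)\le\alpha(q)$ for all $t$, $A\in\mathcal M_1^t$ and $B\in\mathcal M_{t+q}^\infty$. It is *geometrically $\alpha$-mixing* if moreover $\alpha(q)\le a\rho^q$ for some $a>0$ and $0<\rho<1$.

**Definition 2** (FFL) The sequence is *geometrically $(\alpha,\phi)$-weakly dependent* if $\Delta(A,B)\le\phi(u,v)\alpha(q)$ whenever

$$t_1\le\dots\le t_u<t_u+q=l_1\le\dots\le l_v,\qquad A\in\mathcal M_{t_1}^{t_u},\quad B\in\mathcal M_{l_1}^{l_v},$$

and if $\sum_q(q+1)^j\alpha(q)\le L_1L_2^j(j!)^\kappa$ for some constants $L_1,L_2,\kappa$ and all $j\ge0$.

The four functions $\phi$ admitted in FFL all satisfy $\phi(u,v)\le 2uv$. With this bound, either geometric condition implies

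$$\Delta(A,B)\le 2T^2\alpha(q)\quad\text{for }A\in\mathcal M_1^t,\ B\in\mathcal M_{t+q}^T,\qquad \alpha(q)=O(q^{-j})\ \text{ for every }j. \tag{1}$$

This is all that we use of them.

## 3 Density estimation

### 3.1 Setting and notation

Let $\mathbf S$ be a bounded rectangle of volume $|\mathbf S|>0$, let $\mathcal X_1,\mathcal X_2,\dots$ be measurable real random fields on $\mathbf S$, and fix $x\in\mathbb R$. For $r>0$ define

$$Y_t(r)=\int_{\mathbf S}\mathbb I\{|\mathcal X_t(\mathbf s)-x|\le r\}\,d\mathbf s,\qquad Z_t(r)=\frac{Y_t(r)}{2|\mathbf S|r},\qquad \bar Z_T(r)=\frac1T\sum_{t=1}^TZ_t(r).$$

If the fields admit local times, that is, if their occupation measures are absolutely continuous, then $Y_t$ increases continuously from $0$ to $|\mathbf S|$. For $0<k_T<T|\mathbf S|$ we may then take a measurable solution $h_T$ of $\sum_{t\le T}Y_t(h_T)=k_T$. The estimator is

$$\widehat f(x)=\frac{k_T}{2T|\mathbf S|h_T}.$$

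For $y>0$, write $r_T(y)=k_T/(2T|\mathbf S|y)$ for the radius at which it would take the value $y$. The hypotheses are numbered as in FFL.

- **H1** The fields are identically distributed and admit local times, and every $\mathcal X_t(\mathbf s)$ has the same strictly positive density $f$.
- **H2** $f$ is Lipschitz.
- **H2′** $f$ has two bounded derivatives.
- **H3** Each sequence $\{\mathcal X_t(\mathbf s)\}_t$ is geometrically $(\alpha,\phi)$-weakly dependent, with $\phi(u,v)\le2uv$ and one $\alpha$ for all $\mathbf s$.
- **H3′** Each sequence $\{\mathcal X_t(\mathbf s)\}_t$ is geometrically $\alpha$-mixing, with one $\alpha$ for all $\mathbf s$.
- **H4** $k_T,v_T\to\infty$, $v_Tk_T/T\to0$ and $k_T^2/(Tv_T^2)\to\infty$.
- **H4′** $k_T,v_T\to\infty$, $v_Tk_T/T\to0$ and $k_T/v_T\to\infty$.
- **H5** The sequence of fields is $\alpha$-mixing, and $N\sum_{q\ge N}\alpha(q)\to0$.
- **H6** For each $c>0$, $\operatorname{var}Y_1(r)/r^2\to c_0^2>0$ along $r=ck_T/T$.
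- **H7** For each $z\in\mathbb R$, $\max_{t<t'\le T}|\operatorname{cov}(Y_t(r),Y_{t'}(r))|=O(r^4)$ along $r=r_T(f(x)+z/\sqrt T)$.

*Remark 1* We state the hypotheses as the proofs in FFL use them. Those proofs also work with one $\alpha$ for all sites. There are two substantive differences from the printed wording.

(a) As printed, H6 and H7 concern the same integral, which equals $\operatorname{var}Y_1(ck_T/T)$. One makes it of exact order $(k_T/T)^2$ and the other makes it $O((k_T/T)^4)$, so they cannot both hold. The original proof uses H6 for variances and H7 for covariances at distinct times, at the radii given above; see displays (11) and (12) there. We need no joint densities, and $c_0^2$ simply denotes the limit in H6.

(b) The printed H5 refers to one site at a time, but it is applied to the $Y_t$, which involve all sites. Section 4.2 shows that mixing site by site is not enough.

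We write $C$ for positive constants that do not depend on $T$, on times or on sites.

### 3.2 The stationary case

**Theorem 1** (Rates of convergence) *Assume H1, H2, and either H3 or H3′. Let $k_T,v_T\to\infty$ satisfy, for some $\delta>0$,*

$$v_Tk_T/T\to0\qquad\text{and}\qquad k_T/v_T^2\ge T^\delta\ \text{ for large }T. \tag{2}$$

*Then $v_T(\widehat f(x)-f(x))\to0$ completely, that is, $\sum_TP(v_T|\widehat f(x)-f(x)|>\epsilon)<\infty$ for every $\epsilon>0$. In particular, this holds when H4 is assumed in place of (2).*

*Remark 2* Taking $k_T=T^{2/3}$ gives $v_T=T^\gamma$ for every $0<\gamma<1/3$. Theorem 1(b) of FFL asserts the conclusion under H1, H2, H3′ and H4′, which would allow every $\gamma<1/2$. Proposition 1 below refutes this.

**Theorem 2** (Asymptotic normality) *Assume H1, H2′ and H5. Let $k_T^2/T^{3/2}\to0$ and $k_T^2/T\to\infty$, and suppose that H6 and H7 hold for this $k_T$. Then*

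$$\sqrt T\big(\widehat f(x)-f(x)\big)\to\mathcal N\Big(0,\frac{c_0^2}{4|\mathbf S|^2}\Big)\quad\text{in distribution.}$$

*Remark 3* FFL print the limit as $\mathcal N(0,2|\mathbf S|/c_0)$. Steps (a) and (b) of their proof lead to the distribution function $\Phi(2|\mathbf S|z/c_0)$, which is the law stated here. That proof also has a gap. Robinson's theorem requires a bound on the expected absolute value of a product of centered occupation times, while H7 bounds only the absolute value of its expectation. Lemma 3 needs only the latter.

## 4 Examples

These examples play no part in the proofs of the theorems.

### 4.1 A counterexample under H4′

**Proposition 1** *There are independent fields satisfying H1 and H2 with the following property. If $0<\gamma<\beta<\min(2\gamma,1-\gamma)$, then $k_T=\lfloor T^\beta\rfloor$ and $v_T=\lfloor T^\gamma\rfloor$ satisfy H4′, but*

$$\liminf_{T\to\infty}P\big(v_T(\widehat f(x)-f(x))>1\big)\ge\tfrac12 .$$

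The proof is at the end of Appendix B. Independent fields satisfy H3′, so $\gamma=1/3$, $\beta=1/2$ contradicts Theorem 1(b) of FFL. For $\gamma\ge1/3$, the proposition covers every power $\beta$ allowed by H4′.

### 4.2 The hypotheses of Theorem 2

Let $\xi_t$ be independent stationary Gaussian processes on $[0,1]$ with mean zero and covariance $e^{-|s-s'|}$. They admit local times (Geman and Horowitz 1980), and H2′, H5 and H7 are immediate. For $s\ne s'$ the bivariate density $f_{ss'}$ is continuous, is bounded by $C|s-s'|^{-1/2}$, and satisfies $f_{ss'}(x,x)>f(x)^2$. Dominated convergence gives H6 with

$$c_0^2=4\sigma^2,\qquad \sigma^2=\int_0^1\!\!\int_0^1\big(f_{ss'}(x,x)-f(x)^2\big)\,ds\,ds'.$$

Thus the hypotheses of Theorem 2 can be met.

Now take $\mathbf S=[0,2)$ and toss one fair coin. On $[0,1)$ let $\mathcal X_t=\xi_t$. On $[1,2)$ let $\mathcal X_t(s)=\xi_t(s-1)$ for all $t$ if the coin shows heads, and use an independent copy of the sequence $\{\xi_t\}$ otherwise. At each site the observations are independent. Given the coin, the $Y_t$ are independent with a mean that does not depend on it, so H6 and H7 hold. Yet Theorem 2, applied conditionally on the coin, shows that the limit is the equal mixture of $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma^2/2)$, which is not normal.

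## 5 Conclusions

In the stationary case, the rates under (2) follow from a binomial moment computation at one site. Asymptotic normality under H5–H7 follows from a covariance identity for nonnegative variables. Proposition 1 shows that the condition $k_T/v_T^2\ge T^\delta$ cannot be relaxed to allow a negative power of $T$. We leave open the range in which this ratio is neither polynomially large nor polynomially small.

## Appendix A: Auxiliary results

**Lemma 1** *Assume H1, H2, and either H3 or H3′. Let $r=r(T)\to0$ with $Tr\to\infty$. For every integer $p\ge1$ and every $0<\eta<1$,*

$$\big\|\bar Z_T(r)-\mathbb E\bar Z_T(r)\big\|_{2p}\le\frac{CT^\eta}{\sqrt{Tr}} .$$

Covariances of complex variables are taken without conjugation.

**Lemma 2** *Let $U,V\ge0$ be bounded variables whose means and variances are at most $\nu$. Suppose that*

$$H(a,b)=P(U>a,V>b)-P(U>a)P(V>b)\ge-\alpha\qquad\text{for all }a,b,$$

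*where $\alpha\ge0$. Then, for real $\theta$ and $M\ge2\nu>0$,*

$$\big|\operatorname{cov}(e^{i\theta U},e^{i\theta V})\big|\le\theta^2\Big(\operatorname{cov}(U,V)+2M^2\alpha+\frac{2\nu^2}{M}\Big).$$

**Lemma 3** *For each $T$, let $Z_1,\dots,Z_T$ be random variables, depending on $T$, such that*

1. *$0\le Z_t\le b_T=o(\sqrt T)$, $\mathbb EZ_t\le C$ and $\operatorname{var}Z_t\to\sigma^2$, uniformly in $t$;*
2. *$\epsilon_T=\max_t\sum_{t'\ne t}|\operatorname{cov}(Z_t,Z_{t'})|\to0$;*
3. *they are $\alpha$-mixing with $\alpha(q)\le Cq^{-2}$.*

*Then $T^{-1/2}\sum_{t\le T}(Z_t-\mathbb EZ_t)\to\mathcal N(0,\sigma^2)$ in distribution.*

## Appendix B: Proof of main results

At $r=r_T(y)$ we have $\sum_tY_t(r)/k_T=\bar Z_T(r)/y$ and $h_T/r=y/\widehat f(x)$. Since $\sum_tY_t$ is nondecreasing and equals $k_T$ at $h_T$,

$$\bar Z_T(r)<y\ \Rightarrow\ \widehat f(x)<y,\qquad \bar Z_T(r)>y\ \Rightarrow\ \widehat f(x)>y. \tag{3}$$

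Moreover,

$$\mathbb EZ_t(r)=\frac1{2r}\int_{x-r}^{x+r}f=\begin{cases}f(x)+O(r)&\text{under H2},\\ f(x)+O(r^2)&\text{under H2}'.\end{cases} \tag{4}$$

*Proof of Theorem 1* We may assume $\delta<1$. Put $r_\pm=r_T(f(x)\pm\epsilon/v_T)$. These radii are of exact order $k_T/T=o(1/v_T)$, so the bias in (4) is eventually less than $\epsilon/(2v_T)$. By (3), Markov's inequality and Lemma 1 with $\eta=\delta/4$, for large $T$,

$$P\big(v_T|\widehat f(x)-f(x)|>\epsilon\big)\le\sum_\pm P\Big(|\bar Z_T(r_\pm)-\mathbb E\bar Z_T(r_\pm)|\ge\frac{\epsilon}{2v_T}\Big)\le C\Big(\frac{v_T^2T^{\delta/2}}{k_T}\Big)^p\le CT^{-p\delta/2}.$$

This is summable for $p\ge4/\delta$.

Under H4 we eventually have $v_T\sqrt T\le k_T\le T/v_T$. Hence $v_T\le T^{1/4}$ and $k_T/v_T^2\ge\sqrt T/v_T\ge T^{1/4}$, which gives (2). □

*Proof of Theorem 2* Fix $z$ and put $r=r_T(f(x)+z/\sqrt T)$. Then $r\sim ck_T/T$ with $c=1/(2|\mathbf S|f(x))$, so $\sqrt T\,r\to\infty$ and $\sqrt T\,r^2\to0$. We check the conditions of Lemma 3 for $Z_t=Z_t(r)$.

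First, $0\le Z_t\le1/(2r)=o(\sqrt T)$, and $\mathbb EZ_t=f(x)+o(T^{-1/2})$ by (4). Since $\mathbb EY_1(\cdot)^2$ is nondecreasing, we can squeeze $r$ between $(1\pm\eta)ck_T/T$, apply H6 and (4), and let $\eta\to0$. This gives $\operatorname{var}Z_t\to\sigma^2=c_0^2/(4|\mathbf S|^2)$.

Second, $2rZ_t$ is an average of indicators, so $|\operatorname{cov}(Z_t,Z_{t+q})|\le\alpha(q)/(4r^2)$. By H7 this covariance is also at most $Cr^2$. As in FFL, split the lags at $N=\lceil\eta/r^2\rceil$ to get

$$\epsilon_T\le CNr^2+\eta^{-1}N\sum_{q\ge N}\alpha(q)\to C\eta .$$

As $\eta>0$ is arbitrary, $\epsilon_T\to0$.

Third, $N^2\alpha(2N)\le N\sum_{q\ge N}\alpha(q)$, so H5 gives $\alpha(q)\le Cq^{-2}$.

Therefore $R_T=\sqrt T(\bar Z_T(r)-f(x))\to\mathcal N(0,\sigma^2)$. By (3),

$$P(R_T<z)\le P\big(\sqrt T(\widehat f(x)-f(x))\le z\big)\le P(R_T\le z),$$

and both bounds tend to $\Phi(z/\sigma)$. □

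*Proof of Proposition 1* Take independent variables $\zeta\sim\mathcal N(0,1)$ and $W,W'$ uniform on $(0,1)$, and put $D=e^{-1/W'}$. With $\{\cdot\}$ denoting the fractional part, let the fields be independent copies of

$$\mathcal X(s)=\zeta+D\big(\{s+W\}-\tfrac12\big),\qquad s\in[0,1].$$

The occupation measure is uniform on $[\zeta-D/2,\zeta+D/2]$. The marginal density does not depend on $s$ and is a Gaussian convolution. Thus H1 and H2 hold, and H4′ follows from $\gamma<\beta<1-\gamma$.

We have $Y_1(r)=1$ when $|\zeta-x|\le r/2$ and $D\le r$. For small $r$, $P(D\le r)=1/\log(1/r)$ and $\mathbb EY_1(r)=O(r)$, so $\operatorname{var}Y_1(r)\ge r/(C\log(1/r))$.

Take $y=f(x)+1/v_T$ and $r=r_T(y)$, which is of order $T^{\beta-1}$. The $Y_t(r)$ are independent and bounded by $1$, and the variance of their sum is at least $T^\beta/(C\log T)\to\infty$. By Lindeberg's theorem, the standardized $\bar Z_T(r)$ is asymptotically normal. Its standard deviation is at least $(CT^\beta\log T)^{-1/2}$, which dominates $y-\mathbb E\bar Z_T(r)=O(T^{-\gamma})$ because $\beta<2\gamma$. Hence $P(\bar Z_T(r)>y)\to1/2$, and (3) finishes the proof. □

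## Appendix C: Proof of the auxiliary lemmas

*Proof of Lemma 1* Fix $\mathbf s$, and let $\chi_t=\mathbb I\{|\mathcal X_t(\mathbf s)-x|\le r\}$ and $\pi=\mathbb E\chi_t\le Cr$. Let $J\subset\{1,\dots,T\}$ be a residue class modulo $m=\lceil T^\eta\rceil$. For $t_1<\dots<t_j$ in $J$, removing one factor at a time with (1) gives

$$|\mathbb E(\chi_{t_1}\cdots\chi_{t_j})-\pi^j|\le2jT^2\alpha(m).$$

Since $\chi_t^2=\chi_t$, the power $\big(\sum_{t\in J}(\chi_t-\pi)\big)^{2p}$ is a sum of at most $(2T)^{2p}$ such products, with $j\le2p$ and coefficients in $[-1,1]$. Its expectation therefore differs by at most $CT^{2p+2}\alpha(m)\le C$ from its value for independent indicators.

For independent indicators, expand in the centered factors $\chi_t-\pi$. A term has mean zero unless each of its indices is repeated. In that case it has $j\le p$ distinct indices and mean at most $\pi^j$ in absolute value. Thus, for the original indicators,

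$$\mathbb E\Big(\sum_{t\in J}(\chi_t-\pi)\Big)^{2p}\le C+C\sum_{j=1}^p(T\pi)^j\le C(Tr)^p .$$

Minkowski's inequality, over the $m$ classes and over $\mathbf s$, gives $\|\sum_t(Y_t(r)-\mathbb EY_t(r))\|_{2p}\le Cm\sqrt{Tr}$. Divide by $2|\mathbf S|Tr$. □

*Proof of Lemma 2* For smooth $g$ we have $g(U)-g(0)=\int_0^\infty g'(a)\mathbb I\{U>a\}\,da$. Fubini's theorem gives Hoeffding's identity

$$\operatorname{cov}(g(U),g(V))=\int_0^\infty\!\!\int_0^\infty g'(a)g'(b)H(a,b)\,da\,db .$$

Apply it to $g(a)=e^{i\theta a}$ and to $g(a)=a$. With $H^-=\max(-H,0)$,

$$|\operatorname{cov}(e^{i\theta U},e^{i\theta V})|\le\theta^2\iint|H|=\theta^2\Big(\operatorname{cov}(U,V)+2\iint H^-\Big).$$

Use $H^-\le\alpha$ on $[0,M]^2$, and $H^-\le P(U>a)P(V>b)$ on the rest of the quadrant:

$$\iint H^-\le M^2\alpha+\mathbb E(U-M)^+\,\mathbb EV+\mathbb EU\,\mathbb E(V-M)^+ .$$

Since $\mathbb EU\le M/2$, we have $(U-M)^+\le(U-\mathbb EU)^2/(2M)$, and likewise for $V$. So the last two terms total at most $\nu^2/M$. □

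*Proof of Lemma 3* For a set $I$ of times let $Z_I=\sum_{t\in I}Z_t$. By conditions 1 and 2, $\operatorname{var}Z_I=|I|(\sigma^2+o(1))$ uniformly in $I$. Hence, for some $K$ and all large $T$, both $\mathbb EZ_I$ and $\operatorname{var}Z_I$ are at most $K|I|$. Fix $\lambda\in\mathbb R$, and put $\theta=\lambda/\sqrt T$ and $\psi(I)=\mathbb Ee^{i\theta(Z_I-\mathbb EZ_I)}$.

*One cut.* Cut an interval $I$ of $n$ times into an initial part $I'$ and a final part $I''$. We claim that

$$|\psi(I)-\psi(I')\psi(I'')|\le\theta^2\Big(\sum_{t\in I',\,t'\in I''}|\operatorname{cov}(Z_t,Z_{t'})|+Cn^{6/7}\Big). \tag{5}$$

Write $U=Z_{I'}$ and $Z_{I''}=G+V$, where $G$ collects the first $q=\lceil n^{5/7}\rceil$ terms of $Z_{I''}$, or all of them if there are fewer. The left side of (5) equals $|\operatorname{cov}(e^{i\theta U},e^{i\theta(G+V)})|$. By the Cauchy–Schwarz inequality and $|e^{ia}-e^{ib}|\le|a-b|$, replacing $G$ by $\mathbb EG$ changes it by at most

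$$\theta^2\sqrt{\operatorname{var}U\,\operatorname{var}G}\le\theta^2K\sqrt{nq}\le C\theta^2n^{6/7}.$$

What remains is $|\operatorname{cov}(e^{i\theta U},e^{i\theta V})|$. Apply Lemma 2 with $\nu=Kn$, $\alpha=Cq^{-2}$ and $M=2Kn^{8/7}$. Both $M^2\alpha$ and $\nu^2/M$ are at most $Cn^{6/7}$, which proves (5).

*Halving.* Fix an integer $L\ge1$. Starting from $\{1,\dots,T\}$, cut every interval longer than $L$ as evenly as possible, until only pieces $J$ with $|J|\le L$ remain. Since $|\psi|\le1$, the errors (5) add.

Each pair of times is separated by at most one cut, so the covariances total at most $T\epsilon_T$. Share each term $n^{6/7}$ equally among the $n$ times of its interval, each receiving $n^{-1/7}$. The cut intervals containing a given time are longer than $L$, and each is at most $2/3$ as long as the one before. That time therefore receives at most $CL^{-1/7}$ in all, with $C$ independent of $L$. Thus

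$$\Big|\psi(\{1,\dots,T\})-\prod_J\psi(J)\Big|\le\lambda^2\big(\epsilon_T+CL^{-1/7}\big).$$

*The pieces.* We have $|\theta(Z_J-\mathbb EZ_J)|\le|\lambda|Lb_T/\sqrt T\to0$. By Taylor's formula, uniformly in $J$,

$$\psi(J)=1-\frac{\lambda^2|J|}{2T}\big(\sigma^2+o(1)\big),$$

so $\prod_J\psi(J)\to e^{-\lambda^2\sigma^2/2}$. Letting $T\to\infty$ and then $L\to\infty$ gives $\psi(\{1,\dots,T\})\to e^{-\lambda^2\sigma^2/2}$. Lévy's continuity theorem completes the proof. □
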